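# Deterministic Quadrature for Graphical Models of Bounded Norm in Fully Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Piatkowski and Morik (2016) approximate the partition function of a graphical model with parameters $\theta\in\mathbb R^d$ to relative error $\varepsilon$ in time $d^{O(1+B\|\theta\|_2+\ln(1/\varepsilon))}$, where $B^2$ is the number of cliques. This bound is not polynomial even when $\|\theta\|_2$ is constant. We give a deterministic algorithm for models with $n$ variables and cliques of bounded size that runs in time $(2+n/K)^{O(K)}(d/\varepsilon)^{O(1)}$, where $K=\sum_{|C|\ge2}n^{|C|-2}\|\theta_C\|_2^2$. The structure, the finite state spaces and the vertex parameters are arbitrary. In particular, pairwise models of bounded norm have a deterministic fully polynomial-time approximation scheme, and so do dense models of every fixed order at every fixed temperature. Under the Exponential Time Hypothesis, the order of the exponent is optimal. For cliques of unbounded size we obtain time $e^{O(B\|\theta\|_2)}(d/\varepsilon)^{O(1)}$.

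## 1. Introduction

Likelihoods and marginal probabilities of a graphical model are computed from its partition function $Z(\theta)$. Since $Z(\theta)$ is hard even to approximate, an efficient algorithm has to restrict either the structure or the parameters. The Discrete Clenshaw-Curtis Quadrature (DCCQ) of Piatkowski & Morik (2016) restricts only the Euclidean norm of the parameters. It replaces the exponential by a polynomial and integrates each monomial exactly. By their Theorem 5, degree $O(1+B\|\theta\|_2+\ln(1/\varepsilon))$ gives relative error $\varepsilon$, where $B$ bounds the norm of the sufficient statistic. Their stochastic variant SDCCQ moves the main cost into a preprocessing step.

Two obstacles separate this result from polynomial time. Each additional degree multiplies the cost by a power of $d$. Moreover, $B$ grows with the model. A complete Ising model with couplings $\pm\beta/n$ has $\|\theta\|_2=\Theta(\beta)$, yet the prescribed degree is $\Theta(\beta n)$.

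Other deterministic methods need weak interactions or give coarser answers. Correlation decay (Weitz, 2006) and interpolation (Patel & Regts, 2017; Barvinok & Barvinok, 2021) apply in the absence of a phase transition, and Yin & Zhang (2026) recently obtained polynomial time in such regimes without a degree bound. Yi (2026) gave a fully polynomial-time approximation scheme (FPTAS) for zero-field Ising models with couplings $O(1/n)$ and largest eigenvalue bounded below one. Variational methods and convex hierarchies work at all temperatures, but their additive error in $\ln Z$ grows with $n$ (Risteski, 2016; Jain et al., 2018; 2019).

The closest result is due to Koehler, Lee & Risteski (2022). For Ising models with coupling matrix $J$, it implies a randomized algorithm with running time $n^{O(1+\|J\|_F^2)}\varepsilon^{-2}$. Their theorem also allows a narrow spectral bulk of large Frobenius norm, which ours does not. It relies on Markov chains and treats only binary pairwise models.

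We prove three results.

- Under the hypotheses of DCCQ, relative error $\varepsilon$ is achievable deterministically in time $e^{O(B\|\theta\|_2)}(d/\varepsilon)^{O(1)}$ (Theorem 3).
- Our main result removes $B$. For cliques of bounded size, deterministic time $(2+n/K)^{O(K)}(d/\varepsilon)^{O(1)}$ suffices, where $K\le\|\theta\|_2^2$ for pairwise models (Theorem 10). This is an FPTAS when $K$ is bounded, and the first factor is subexponential whenever $K=o(n)$. To our knowledge, the FPTAS is new even for Ising models.
- The exponent $O(K)$ cannot be replaced by $o(K)$ under the Exponential Time Hypothesis (ETH). The power of $n$ in the definition of $K$ cannot be lowered unless P = NP (Theorem 12).

The main algorithm thus (i) uses no randomness, (ii) works across phase transitions, (iii) needs no entrywise or degree bound, and (iv) handles higher-order cliques and state spaces of any finite size.

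## 2. Notation and background

We first describe the models and then the quadrature rule used throughout. Unmarked norms are Euclidean norms, Hilbert space norms or operator norms. Running times count operations on real numbers, with elementary functions and symmetric eigendecomposition as primitives. Rounding is discussed at the end of Section 4.

### 2.1. Graphical Models

The variables $x_1,\dots,x_n$ take values in finite sets $\mathcal X_v$, with product $\mathcal X$. A model consists of a family $\mathcal C$ of nonempty subsets of $[n]$, called cliques, and a real table $\theta_C$ for each of them. The tables form the vector $\theta\in\mathbb R^d$. With $\phi$ the vector of indicators of clique states,
$$f(x)=\langle\theta,\phi(x)\rangle=\sum_{C\in\mathcal C}\theta_C(x_C),\qquad Z=\sum_{x\in\mathcal X}e^{f(x)}.$$
Here $\|\phi(x)\|=\sqrt{|\mathcal C|}$. The *order* of the model is $\max|C|$. We give every vertex a table, possibly zero, so that $D:=\sum_v|\mathcal X_v|\le d$.

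**Definition 1.** *The interaction weight of a model is*
$$K=\sum_{C\in\mathcal C,\ |C|\ge2}n^{|C|-2}\|\theta_C\|_2^2 .$$

Vertex tables do not contribute to $K$.

Piatkowski and Morik also allow $Z=\int e^{\langle\theta,\phi\rangle}d\mu$ for a finite measure $\mu$ of known mass and a general statistic $\phi$. For an index tuple $\boldsymbol j$, write $\phi_{\boldsymbol j}=\prod_l\phi_{j_l}$. They call $\phi$ *$\chi$-integrable* if $\chi_\phi(\boldsymbol j)=\int\phi_{\boldsymbol j}\,d\mu$ can be evaluated in polynomial time, and they show that indicators have this property. Algorithm 1 and Theorem 3 hold in this generality.

Let $z(x)\in\{0,1\}^D$ be the vector of indicators of vertex states, and let $\mathcal M$ be the convex hull of these vectors. Points of $\mathcal M$ have norm at most $\sqrt n$, and $\mathcal M$ has diameter at most $\sqrt{2n}$. Collecting the vertex tables in $h\in\mathbb R^D$, we have
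$$f(x)=\langle h,z(x)\rangle+p(z(x)),\qquad p(y)=\sum_{|C|\ge2}\sum_{s\in\mathcal X_C}\theta_C(s)\prod_{v\in C}y_{v,s_v}.$$

For $a\in\mathbb R^D$, define the product distribution
$$\nu_a(x)=\exp\big(\langle h+a,z(x)\rangle-A(a)\big).$$
The log-normalizer $A$ is convex, with gradient $m(a)=\mathbb E_{\nu_a}z$ and Hessian $\operatorname{Cov}_{\nu_a}(z)\preceq I$. By independence, $\mathbb E_{\nu_a}p(z)=p(m(a))$. As in the analysis of DCCQ, we use the mean field lower bound
$$\mathbb E_\nu f+\mathcal H(\nu)\le\ln Z, \tag{1}$$
where $\nu$ is any distribution and $\mathcal H$ is the entropy. Table 1 compares the available guarantees.

*Table 1. Methods for approximating $Z$. Errors are relative and guarantees are deterministic unless stated otherwise.*

| Algorithm | Models | Complexity | Quality |
|---|---|---|---|
| DCCQ | $\chi$-integrable | $d^{O(1+B\Vert\theta\Vert+\ln(1/\varepsilon))}$ | $\varepsilon$ |
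| Jain et al. (2019) | Ising, $K=o(n)$ | subexponential | additive $o(n)$ in $\ln Z$ |
| Koehler et al. (2022) | Ising | $n^{O(1+K)}\varepsilon^{-2}$ | $\varepsilon$, randomized |
| Yi (2026) | dense Ising, zero field, high temperature | $(n/\varepsilon)^{O(1)}$ | $\varepsilon$ |
| Yin & Zhang (2026) | pairwise, high temperature | $(d/\varepsilon)^{O(1)}$ | $\varepsilon$ |
| Algorithm 1 | $\chi$-integrable | $e^{O(B\Vert\theta\Vert)}(d/\varepsilon)^{O(1)}$ | $\varepsilon$ |
| Algorithm 2 | any fixed order | $(2+n/K)^{O(K)}(d/\varepsilon)^{O(1)}$ | $\varepsilon$ |

### 2.2. Quadrature

Our rule replaces a long convex combination $u=\sum_b\pi_bu_b$ in a Hilbert space by an average of $N$ of its terms. It needs only estimates $G_{bb'}$ of $\operatorname{Re}\langle u_b,u_{b'}\rangle$. Let $\mathbf 1_b$ denote a coordinate vector. Having chosen $b_1,\dots,b_t$, the rule sets
$$\beta_t=\sum_{l\le t}(\mathbf 1_{b_l}-\pi),\qquad b_{t+1}\in\arg\min_b\ \beta_t^\top G(\mathbf 1_b-\pi). \tag{2}$$
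Its output is $\mathrm{Thin}_N(u)=\frac1N\sum_{t\le N}u_{b_t}$.

This is the greedy form of Maurey's sampling argument (Jones, 1992; Barron, 1993), also known as kernel herding (Chen et al., 2010). Lacoste-Julien et al. (2015) use it in place of sampling in a particle filter. Yin & Zhang (2026) use it to compress sums of products in a counting recursion. We will apply it recursively, so that the inner products are themselves computed by quadrature.

## 3. Algorithm

The cost of DCCQ comes from storing every monomial of $f^t$. Our first algorithm thins the list of monomials after each multiplication by $f$.

Suppose $\|\phi(x)\|\le B$ for all $x$, and put $\Lambda=B\|\theta\|$, which we may assume is positive. Work in $L^2(\bar\mu)$ with $\bar\mu=\mu/\mu(\mathcal X)$. An *atom* is the zero function or a signed normalized monomial $\pm\phi_{\boldsymbol j}/\|\phi_{\boldsymbol j}\|$. For an atom $u$,
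$$\frac f\Lambda\,u=\sum_{l:\ \|\phi_lu\|>0}\frac{|\theta_l|\,\|\phi_lu\|}{\Lambda}\cdot\frac{\operatorname{sign}(\theta_l)\,\phi_lu}{\|\phi_lu\|}. \tag{3}$$
By Cauchy–Schwarz, the weights sum to at most $\|\theta\|(\sum_l\|\phi_lu\|^2)^{1/2}/\Lambda\le1$. Giving the remaining weight to zero makes (3) a convex combination of atoms.

> **Algorithm 1** Thinned quadrature
>
> **Input:** $\theta$, $B$, $\varepsilon$, $\chi_\phi$
> 1. Set $T=\lceil5\Lambda+\log_2(2/\varepsilon)\rceil$, $N=\lceil64e^{6\Lambda}/\varepsilon^2\rceil$ and $g_0=1$.
> 2. For $t=1,\dots,T$, expand $(f/\Lambda)g_{t-1}$ by (3) and apply $\mathrm{Thin}_N$ to obtain $g_t$.
> 3. Return $\hat Z=\mu(\mathcal X)\sum_{t=0}^T\Lambda^t\,\mathbb E_{\bar\mu}[g_t]/t!$.

### 3.1. Removing the Number of Cliques via Localization

The quantity $\Lambda$ bounds the whole range of $f$. To avoid it, we split $\mathcal X$ into overlapping cells and compare the model on each cell with a suitable product distribution. This follows the description of mean-field models as mixtures of products (Eldan & Gross, 2018). The use of a grid on the large eigendirections, together with a tilt given by a fixed point, comes from Koehler et al. (2022).

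Let the order be at most $r$, where $r\ge2$. Write the degree-$j$ part of $p$ as $T_j[y,\dots,y]/j!$ with $T_j$ a symmetric tensor. Let $M_j$ be $T_j$ arranged as a $D\times D^{j-1}$ matrix, and define
$$\Gamma=r\sum_{j=2}^r(9n)^{j-2}M_jM_j^\top,\qquad\kappa=\operatorname{tr}\Gamma.$$
Each table entry of order $j$ occurs $j!$ times in $T_j$. Hence
$$K\le\kappa\le r\,r!\,9^{r-2}K. \tag{4}$$

Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $\Gamma$ that exceed $1/256$, with orthonormal eigenvectors $e_1,\dots,e_k$. Then $k\le256\kappa$. Let $U$ be the matrix with rows $\sqrt{1+\lambda_l}\,e_l^\top$.

With the tent function $\tau(t)=\max(0,1-|t|)$, define the cell weights and the grid
$$\omega_c(x)=\prod_{l=1}^k\tau\big((Uz(x))_l-c_l\big),\qquad\mathcal G=\{c\in\mathbb Z^k:\|c\|_1\le k+17\sqrt{\kappa n}\}.$$
If $k=0$, there is one cell and its weight is $1$. The integer translates of $\tau$ sum to one. Also, $\|Uz(x)\|_1\le\sqrt{(k+\kappa)n}\le17\sqrt{\kappa n}$, so $\omega_c=0$ for $c\notin\mathcal G$. Thus $\sum_{c\in\mathcal G}\omega_c=1$.

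For each cell we solve the mean field equation of the penalized interaction
$$p_c(y)=p(y)-\tfrac12\|Uy-c\|^2$$
approximately. That is, we find $a$ with
$$\|\nabla p_c(m(a))-a\|\le\frac1{2n}. \tag{5}$$
Put $\nu^c=\nu_a$, $m=m(a)$ and
$$\alpha_c=\mathbb E_{\nu^c}f+\mathcal H(\nu^c),\qquad R_c(x)=p(z(x))-p(m)-\langle a,z(x)-m\rangle.$$
Since $\ln\nu^c(x)=\langle h+a,z(x)-m\rangle-\mathcal H(\nu^c)$, we have $f=\ln\nu^c+\alpha_c+R_c$. This gives the exact identity
$$Z=\sum_{c\in\mathcal G}e^{\alpha_c}\,\mathbb E_{\nu^c}\big[\omega_ce^{R_c}\big]. \tag{6}$$
By (1), every $e^{\alpha_c}$ is at most $Z$. Additive estimates of the expectations therefore give a relative estimate of $Z$.

> **Algorithm 2** Localized thinned quadrature
>
> **Input:** a model of order at most $r$, and $\varepsilon$
> 1. Compute $\Gamma$, $U$ and $\mathcal G$.
> 2. For each $c\in\mathcal G$:
>    - Start at $a=0$. Until (5) holds, add $(\nabla p_c(m(a))-a)/(2\kappa+3)$ to $a$.
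>    - Use Lemma 5 to compute $I_c$ within $\varepsilon/|\mathcal G|$ of $\mathbb E_{\nu^c}[\omega_ce^{R_c}]$.
> 3. Return $\hat Z=\sum_ce^{\alpha_c}I_c$.

## 4. Analysis

Both algorithms depend on the accuracy of thinning with inexact inner products. All error tolerances below lie in $(0,1)$.

**Lemma 2.** *If $\|u_b\|\le1$ and $|G_{bb'}-\operatorname{Re}\langle u_b,u_{b'}\rangle|\le1/N$ for all $b,b'$, then $\|\mathrm{Thin}_N(u)-u\|\le4/\sqrt N$.*

*Proof.* Let $s_t=\sum_{l\le t}(u_{b_l}-u)$. The scores minimized in (2) have $\pi$-average zero, so the chosen score is nonpositive. Since $\|\beta_t\|_1\le2N$ and $\|\mathbf 1_b-\pi\|_1\le2$, the score of $b$ is within $4$ of $\operatorname{Re}\langle s_t,u_b-u\rangle$. Hence $\|s_{t+1}\|^2\le\|s_t\|^2+8+4$. It follows that $\|s_N\|/N\le\sqrt{12/N}$. ∎

**Theorem 3.** *General statistics. Let $\phi$ be $\chi$-integrable with $\|\phi(x)\|\le B$ for all $x$. Algorithm 1 returns $\hat Z$ with $|\hat Z-Z|\le\varepsilon Z$. It uses $e^{O(B\|\theta\|_2)}(d/\varepsilon)^{O(1)}$ operations and evaluations of $\chi_\phi$, with absolute constants in the exponents.*

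*Proof.* We may assume $\mu(\mathcal X)=1$. Since $|f|\le\Lambda$, we have $Z\ge e^{-\Lambda}$, and multiplication by $f/\Lambda$ is a contraction of $L^2(\mu)$. By Lemma 2 and induction, $\|g_t-(f/\Lambda)^t\|\le4t/\sqrt N$. Therefore
$$|\hat Z-Z|\le\sum_{t\le T}\frac{4t\Lambda^t}{t!\sqrt N}+\sum_{t>T}\frac{\Lambda^t}{t!}\le\frac{4\Lambda e^\Lambda}{\sqrt N}+2^{-T}e^{2\Lambda}\le\varepsilon e^{-\Lambda}.$$
Each of the $T$ rounds thins at most $N(d+1)$ atoms. Their weights, means and inner products are determined by values of $\chi_\phi$ on tuples of length at most $2T$. ∎

For binary variables and indicator statistics, a bound of this form can also be derived from small-bias sample spaces (Naor & Naor, 1993).

We now turn to Algorithm 2. From here on, implied constants may depend on $r$ and on nothing else. The next lemma integrates products of bounded factors. Its inner products have lower order than the original integrand, as in Weyl differencing.

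**Lemma 4.** *Let $\nu$ be a product distribution on variables with $D$ states in total. Let $F=\prod_CF_C(x_C)$, where the scopes $C$ are distinct, $|C|\le r$, and the complex tables satisfy $|F_C|\le1$. Then $\mathbb E_\nu F$ can be computed deterministically to additive error $\eta$ in time $(D/\eta)^{O(1)}$.*

*Proof.* We use induction on $r$. For $r=1$, the expectation is a product of univariate sums. Let $r\ge2$, pull out any constant factor, and number the variables $1,\dots,n$. Write $\nu_t$ for the marginal of $x_t$.

Let $E_t$ be the product of the factors whose smallest variable is $t$. Let $H_t=L^2(\nu_{t+1}\otimes\dots\otimes\nu_n)$, so that $H_n=\mathbb C$. Define $\mathcal T_t:H_{t-1}\to H_t$ by
$$(\mathcal T_tu)(y)=\sum_{s\in\mathcal X_t}\nu_t(s)E_t(s,y)u(s,y).$$
By Jensen's inequality, $\mathcal T_t$ is a contraction. Moreover, $\mathcal T_n\cdots\mathcal T_11=\mathbb E_\nu F$.

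For an assignment $\xi$ to the first $t$ variables, let $u_\xi=(E_1\cdots E_t)(\xi,\cdot)\in H_t$. These vectors have norm at most one. If $\xi$ has length $t-1$, then
$$\mathcal T_tu_\xi=\sum_s\nu_t(s)\,u_{(\xi,s)}.$$
Set $N=\lceil(4n/\eta)^2\rceil$, $g_0=1$ and $g_t=\mathrm{Thin}_N(\mathcal T_tg_{t-1})$. Each $g_t$ is stored as a list of $N$ assignments. By Lemma 2 and the contraction property, $|g_n-\mathbb E_\nu F|\le4n/\sqrt N\le\eta$.

It remains to supply the inner products to accuracy $1/N$. For assignments $\xi,\xi'$ of length $t$,
$$\langle u_\xi,u_{\xi'}\rangle=\mathbb E_y\prod_{C:\ C\cap[t]\ne\emptyset}F_C(\xi,y)\overline{F_C(\xi',y)}.$$
Each factor has modulus at most one and depends on at most $r-1$ coordinates of $y$. After merging factors with equal scopes, the induction hypothesis applies. There are at most $n(ND)^2$ such calls, each of cost $(DN)^{O(1)}$. ∎

A cosine expansion extends this to real exponents, provided that a second moment is bounded.

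**Lemma 5.** *Let $\nu$ be a product distribution on $\mathcal X$, and let $R$ be a sum of real tables of order at most $r$, where $r\ge2$. Let $\omega=\prod_{l\le k}\tau(\ell_l)$, where $k\le D$ and each $\ell_l$ is an affine function of $z(x)$. Suppose we are given $W,M\ge1$ with*
$$|R|\le W,\qquad|\ell_l|\le W,\qquad\mathbb E_\nu[\omega e^{2R}]\le M.$$
*Then $\mathbb E_\nu[\omega e^R]$ can be computed deterministically to additive error $\eta$ in time $(DWM/\eta)^{O(1)}$.*

*Proof.* Put $Y=4M/\eta$. Since $0\le e^t-\min(e^t,Y)\le e^{2t}/Y$, replacing $e^R$ by $\min(e^R,Y)$ changes the expectation by at most $\eta/4$.

Parametrize $t\in[-W,W]$ by $\varphi(t)=\pi(t+W)/(2W)\in[0,\pi]$. As a function of $\varphi$, the capped exponential has Lipschitz constant at most $2YW/\pi$. Its cosine coefficients $a_j$ are elementary integrals and satisfy $|a_j|\le2Y$. Parseval's identity for the derivative gives $\sum_jj^2a_j^2\le(YW)^2$. By Cauchy–Schwarz,
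$$\Big|\min(e^t,Y)-\sum_{j=0}^Ja_j\cos(j\varphi(t))\Big|\le\frac{YW}{\sqrt J}\le\frac\eta4\qquad\text{for }J=\lceil(4YW/\eta)^2\rceil.$$
It therefore suffices to compute each $\mathbb E_\nu[\omega e^{\mathrm ij\varphi(R)}]$ to accuracy $\eta'=\eta/(4Y(J+1))$.

Let $T=2W+2$. On $[-T/2,T/2]$, the tent function has the Fourier series
$$\tau(t)=\sum_{\xi\in\mathbb Z}b_\xi e^{2\pi\mathrm i\xi t/T},\qquad b_\xi=\frac1T\Big(\frac{\sin(\pi\xi/T)}{\pi\xi/T}\Big)^2,\qquad b_0=\frac1T.$$
The $b_\xi$ are nonnegative and sum to $\tau(0)=1$. For independent $\xi_1,\dots,\xi_k$ with this law,
$$\omega(x)=\mathbb E_\xi\exp\Big(\frac{2\pi\mathrm i}T\sum_l\xi_l\ell_l(x)\Big).$$
The mass of $\{|\xi|>\Xi\}$ is at most $T/\Xi$. Moving it to zero changes $\omega$ by at most $2kT/\Xi$, which is at most $\eta'/2$ for $\Xi=\lceil4DT/\eta'\rceil$.

Now regard the $\xi_l$ as $k$ further variables with $2\Xi+1$ states each. The joint law of $(x,\xi)$ is a product distribution. The integrand is a product of factors of modulus one and order at most $r$, because each $\xi_l\ell_l(x)$ is a sum of tables of order at most two. Apply Lemma 4 with accuracy $\eta'/2$. ∎

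To bound the second moment, we first show that $\Gamma$ controls the curvature of $p$.

**Lemma 6.** *For $\|y\|\le3\sqrt n$ and every $v\in\mathbb R^D$, we have $\|\nabla^2p(y)v\|^2\le v^\top\Gamma v$.*

*Proof.* The degree-$j$ part contributes $T_j[v,\cdot,y,\dots,y]/(j-2)!$ to $\nabla^2p(y)v$. This vector has norm at most $\|M_j^\top v\|\,\|y\|^{j-2}$. Sum over $j$ and apply Cauchy–Schwarz. ∎

In particular, $\|\nabla^2p\|\le\sqrt\kappa$ on this ball. We also have $p(0)=0$, $\nabla p(0)=0$ and $\|U\|^2\le1+\kappa$. Hence, for $c\in\mathcal G$, both $|p_c|$ and $\|\nabla p_c\|$ are bounded on $\mathcal M$ by a fixed polynomial in $n$ and $\kappa$. The same then holds for $\|a\|$ and $|R_c|$ whenever (5) is satisfied. None of these bounds involves $h$.

**Lemma 7.** *For each $c\in\mathcal G$, the iteration in Algorithm 2 reaches (5) within a number of steps polynomial in $n$ and $\kappa$.*

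*Proof.* Put $L=2\kappa+2$ and $\gamma=1/(L+1)$. Then $\|\nabla^2p_c\|\le L$ on $\mathcal M$. Write
$$m_t=m(a_t),\qquad\delta_t=\nabla p_c(m_t)-a_t,\qquad\Delta_t=m_{t+1}-m_t,$$
so that $a_{t+1}=a_t+\gamma\delta_t$.

Let $S(a)=A(a)-\langle a,m(a)\rangle$. Convexity of $A$ gives
$$S(a')-S(a)\ge-\langle a',m(a')-m(a)\rangle.$$
Taking $a'=0$ shows that $S(a)\le S(0)$ for all $a$. For $\Phi_t=S(a_t)+p_c(m_t)$, the same inequality gives
$$\begin{aligned}\Phi_{t+1}-\Phi_t&\ge\langle\nabla p_c(m_t)-a_{t+1},\Delta_t\rangle-\tfrac L2\|\Delta_t\|^2\\&=L\langle a_{t+1}-a_t,\Delta_t\rangle-\tfrac L2\|\Delta_t\|^2\ \ge\ \|\Delta_t\|^2.\end{aligned}$$
The last step uses $\langle a_{t+1}-a_t,\Delta_t\rangle\ge\|\Delta_t\|^2$, which follows from $0\preceq\nabla^2A\preceq I$. Since $a_0=0$, summation yields $\sum_t\|\Delta_t\|^2\le2\max_{\mathcal M}|p_c|$.

Next, $\delta_{t+1}=(1-\gamma)\delta_t+\nabla p_c(m_{t+1})-\nabla p_c(m_t)$. By convexity of the squared norm,
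$$\|\delta_{t+1}\|^2\le(1-\gamma)\|\delta_t\|^2+\frac{L^2}\gamma\|\Delta_t\|^2.$$
Summing again gives
$$\sum_t\|\delta_t\|^2\le\frac{\|\delta_0\|^2}\gamma+\frac{2L^2}{\gamma^2}\max_{\mathcal M}|p_c|.$$
The right side is polynomially bounded, and each step that violates (5) contributes more than $1/(4n^2)$ to the left side. ∎

We use the following concentration inequality (Boucheron et al., 2003, Theorem 2).

**Lemma 8.** *Exponential Efron–Stein inequality. Let $F$ be a bounded function of independent variables $x_1,\dots,x_n$. Let $F^{(v)}$ be its value when $x_v$ is replaced by an independent copy, and put $V=\sum_v\mathbb E[(F-F^{(v)})_+^2\mid x]$. For $s,t>0$ with $st<1$,*
$$\ln\mathbb Ee^{t(F-\mathbb EF)}\le\frac{st}{1-st}\ln\mathbb Ee^{tV/s}.$$

**Lemma 9.** *Second moment on a cell. If (5) holds, then $\mathbb E_{\nu^c}[\omega_ce^{2R_c}]\le e^{610\kappa+2}$.*

*Proof.* All expectations are under $\nu^c$. Let $P$ be the orthogonal projection onto the span of $e_1,\dots,e_k$. Put $Q=I-P$ and $\Gamma_0=Q\Gamma Q$, so that $\|\Gamma_0\|\le1/256$. Define
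$$\rho(y)=p(m+y)-p(m)-\langle\nabla p(m),y\rangle$$
and the random variables
$$w=z(x)-m,\qquad F=\rho(Qw),\qquad q=w^\top\Gamma_0w.$$

For $\|y\|\le\sqrt{2n}$, the segment from $m$ to $m+y$ lies in the ball of Lemma 6. Integrating the Hessian along it gives
$$\|\nabla\rho(y)\|^2\le y^\top\Gamma y. \tag{7}$$
Apply (7) at $y=Qw+tPw$ for $0\le t\le1$. Since $P$ commutes with $\Gamma$,
$$|\rho(w)-F|\le\|Pw\|\sqrt{w^\top\Gamma w}\le\tfrac12\big(\|Pw\|^2+w^\top\Gamma w\big)=\tfrac12\big(\|Uw\|^2+q\big). \tag{8}$$

*Step 1: the penalty cancels the large directions.* Let $\delta=\nabla p_c(m)-a$. Then
$$R_c=\rho(w)+\langle Um-c,Uw\rangle+\langle\delta,w\rangle.$$
By (5), the last term is at most $1$. If $\omega_c(x)>0$, then $\|Uz(x)-c\|^2\le k$, so
$$\langle Um-c,Uw\rangle=\langle Uz(x)-c,Uw\rangle-\|Uw\|^2\le\tfrac k2-\tfrac12\|Uw\|^2.$$
Together with (8), this gives the pointwise bound
$$\omega_ce^{2R_c}\le e^{k+2}e^{2F+q}. \tag{9}$$

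*Step 2: moments of $q$.* Hoeffding's lemma, applied at each vertex, gives $\mathbb Ee^{\langle b,w\rangle}\le e^{\|b\|^2/4}$ for all $b\in\mathbb R^D$. Let $\zeta$ be an independent standard Gaussian vector. For $0\le t\le128$,
$$\mathbb Ee^{tq}=\mathbb E_\zeta\mathbb Ee^{\sqrt{2t}\langle\Gamma_0^{1/2}\zeta,w\rangle}\le\mathbb E_\zeta e^{t\zeta^\top\Gamma_0\zeta/2}=\det(I-t\Gamma_0)^{-1/2}\le e^{t\kappa}. \tag{10}$$
The last step uses $-\frac12\ln(1-s)\le s$ for $0\le s\le\frac12$.

*Step 3: moments of $F$.* We have $\mathbb E\rho(w)=0$, because $\mathbb Ep(z)=p(m)$. Since $\operatorname{Cov}(w)\preceq I$, (8) implies $\mathbb EF\le(k+\kappa)/2$.

Let $g(y)=\rho(Qy)$. By (7), $\|\nabla g(w)\|^2\le q$. Resampling $x_v$ changes $w$ by a vector $\Delta$ that is supported on the coordinates of $v$ and has $\|\Delta\|^2\le2$. Let $\kappa_v$ be the trace of the corresponding diagonal block of $\Gamma_0$. Along the segment from $w$ to $w+\Delta$, Lemma 6 gives
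$$|\Delta^\top\nabla^2g\,\Delta|\le\|\Delta\|\sqrt{\Delta^\top\Gamma_0\Delta}\le2\sqrt{\kappa_v}.$$
By Taylor's theorem, $|F-F^{(v)}|\le\sqrt2\,\|\nabla_vg(w)\|+\sqrt{\kappa_v}$, where $\nabla_v$ is the gradient in the coordinates of $v$. Hence $V\le4q+2\kappa$. Lemma 8 with $t=4$ and $s=1/8$, followed by (10), yields
$$\ln\mathbb Ee^{4F}\le2(k+\kappa)+\ln\mathbb Ee^{128q+64\kappa}\le2k+194\kappa.$$

Finally, Cauchy–Schwarz and (10) give $\mathbb Ee^{2F+q}\le e^{k+98\kappa}$. Insert this in (9) and use $k\le256\kappa$. ∎

**Theorem 10.** *Main theorem. Fix $r\ge2$. For every discrete graphical model of order at most $r$ and every $\varepsilon\in(0,1)$, the deterministic Algorithm 2 returns $\hat Z$ with $|\hat Z-Z|\le\varepsilon Z$ in time*
$$\Big(2+\frac nK\Big)^{O(K)}\Big(\frac d\varepsilon\Big)^{O(1)}.$$
*The implied constants depend only on $r$. For $K=0$, the first factor is read as $1$.*

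*Proof.* By Lemma 7, every cell reaches (5). Lemma 5 then applies with $W$ polynomial in $n$ and $\kappa$, and with $M=e^{610\kappa+2}$ by Lemma 9. From (6) and (1),
$$|\hat Z-Z|\le\sum_{c\in\mathcal G}e^{\alpha_c}\frac\varepsilon{|\mathcal G|}\le\varepsilon Z.$$

The total time is $(d\,e^\kappa|\mathcal G|/\varepsilon)^{O(1)}$. If $k=0$, then $|\mathcal G|=1$. Otherwise, an $\ell_1$-ball of radius $s$ contains at most $2^k\binom{\lfloor s\rfloor+k}k$ integer points, so
$$|\mathcal G|\le\Big(2e\Big(2+\frac{17\sqrt{\kappa n}}k\Big)\Big)^k\le\Big(2e\big(2+\sqrt{n/\kappa}\big)\Big)^{256\kappa}.$$
The second inequality holds because the middle expression increases with $k$, and $k\le256\kappa$. By (4), both $e^\kappa$ and $|\mathcal G|$ are at most $(2+n/K)^{O(K)}$. ∎

**Corollary 11.** *Fix $\beta$, $r$ and $s$. With arbitrary vertex tables, there is a deterministic FPTAS for each of the following classes:*

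*(a) pairwise models whose edge tables have total Euclidean norm at most $\beta$, on any graph and any finite state spaces;*

*(b) models of order at most $r$, with at most $s$ states per variable and $\|\theta_C\|_\infty\le\beta n^{1-|C|}$ for all $|C|\ge2$.*

*In both classes, every marginal probability also has an FPTAS.*

*Proof.* In (a), $K\le\beta^2$. In (b),
$$K\le\sum_{j=2}^r\binom njn^{j-2}s^j\beta^2n^{2-2j}\le\beta^2s^r.$$
The function $t\mapsto(2+n/t)^t$ is increasing, so Theorem 10 gives polynomial time. A marginal probability is a ratio of two partition functions, in one of which some state spaces are restricted to a single state. Such a restriction does not increase $K$. ∎

**Rounding.** For rational input, polynomially many bits of precision suffice if $\hat Z$ is returned through its logarithm. Lemma 2 already allows inexact inner products, and the lists in Lemma 4 contain only assignments. The iteration of Lemma 7 composes polynomially many maps with polynomial Lipschitz constants, and Lemma 9 uses (5) with slack. Finally, the analysis uses $\Gamma$ only through Lemma 6 and its trace. It may therefore be replaced by a nearby matrix $\Gamma'\succeq\Gamma$ obtained from a numerical eigendecomposition.

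## 5. Lower Bounds

We assess Theorem 10 by comparing it with lower bounds. Under ETH, no algorithm decides whether an $N$-vertex graph has a $k$-clique in time $F(k)N^{o(k)}$, for any computable $F$ (Chen et al., 2006). Our reduction stores each vertex of the clique in the magnetization of a critical Curie–Weiss block. For related hardness results near this critical point, see Galanis et al. (2024; 2026).

**Theorem 12.** *Consider the problem of approximating $Z$ within a factor of two for binary models.*

*(a) Under ETH, it cannot be solved in time $F(t)d^{o(t)}$ on pairwise models with $\|\theta\|_2^2\le t$, for any computable $F$.*

*(b) Fix $r\ge3$, and restrict to models in which every clique has size $1$ or $r$. Under ETH, the problem cannot be solved in time $F(t)d^{o(t)}$ when $K\le t$. For every fixed $\sigma>0$, it is NP-hard when $K\le n^\sigma$.*

*Proof.* (a) Take a graph on $[N]$ with at least one edge, and let $2\le k\le N$.

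*A penalty for non-cliques.* Let $E$ be the set of integers $u+Nv$ over ordered adjacent pairs $(u,v)$. For $y\in\mathbb R^k$, put
$$\Phi(y)=\sum_a\operatorname{dist}(y_a,[N])^2+\sum_{a<b}\operatorname{dist}(y_a+Ny_b,E)^2,\qquad\gamma=(N+2)^{-2}.$$
A $k$-clique gives a zero of $\Phi$ in $[N]^k$. Conversely, suppose $\Phi(y)<\gamma$, and round each $y_a$ to the nearest $v_a\in[N]$. Each integer $v_a+Nv_b$ is then at distance less than one from $E$, so it belongs to $E$. Thus the $v_a$ form a $k$-clique.

For a set $S=\{s_1<\dots<s_l\}$, we have $-\operatorname{dist}(t,S)^2=-t^2+\max_j(2s_jt-s_j^2)$. This equals
$$-t^2+(s_1+s_l)t-\frac{s_1^2+s_l^2}2+\sum_{j<l}(s_{j+1}-s_j)\Big|t-\frac{s_j+s_{j+1}}2\Big|.$$
Hence $-\Phi$ is a quadratic polynomial plus a sum $\sum_{j\le I}|\langle a_j,y\rangle+b_j|$.

Introduce a variable $y_0$ and put $b=\sum_j|b_j|$. Replace each $b_j$ by $b_jy_0$, and subtract $b^2(y_0-1)^2/(2\gamma)$. The result has the form
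$$\Psi(y_0,\dots,y_k)=q(y)+\sum_{j\le I}|\ell_j(y)|,$$
where $q$ is quadratic and the $\ell_j$ are linear without constant term. The number $I$ and all coefficients are bounded by $N^{O(1)}$. At $y_0=1$ we have $\Psi=-\Phi$, and everywhere $\Psi\le-\Phi+\gamma/2$. So $\Psi$ vanishes at a point of $[N]^{k+1}$ if there is a $k$-clique, and $\Psi\le-\gamma/2$ everywhere if there is none.

*The model.* Let $\lambda=2N^{c}$ for a large integer constant $c$, and put $T=\lambda^2$ and $M=T^4$. Take $k+1$ blocks of $M$ spins in $\{\pm1\}$, with sums $S_0,\dots,S_k$, and set $y_a=S_a/T^3$. Add spins $\xi_1,\dots,\xi_I$ and define
$$f=\sum_{a=0}^k\frac{S_a^2}{2M}+\lambda\Big(q(y)+\sum_j\xi_j\ell_j(y)\Big).$$
Up to a known additive constant, this is a pairwise model with $d=N^{O(1)}$.

The first sum has table entries $\pm1/M$ and squared norm at most $2(k+1)$. Each of $y_a$, $\xi_jy_a$ and $y_ay_b$ expands into tables of total norm $O(1/T)$. The second part therefore has norm at most $\lambda N^{O(1)}/T$, which is at most $1$ for large $c$. Hence $\|\theta\|^2\le4k+6$.

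*The gap.* The standard entropy bounds for binomial coefficients give
$$\frac{e^{-M\mathcal I(S/M)}}{M+1}\le2^{-M}\binom M{(M+S)/2}\le e^{-M\mathcal I(S/M)},\qquad\mathcal I(t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}.$$
On $[-1,1]$ we have $t^2/2\le\mathcal I(t)\le t^2/2+t^4$. Since $S_a^4/M^3=y_a^4$,
$$\frac{e^{-y_a^4}}{M+1}\le2^{-M}\binom M{(M+S_a)/2}e^{S_a^2/(2M)}\le1.$$
Summing the exponential of the second part of $f$ over the $\xi_j$ gives a value between $e^{\lambda\Psi}$ and $2^Ie^{\lambda\Psi}$. Every $y\in[N]^{k+1}$ is attained, because $T$ is even and $T\ge N$. Consequently, $Z'=2^{-(k+1)M}\sum e^f$ satisfies
$$Z'\ge\Big(\frac{e^{-N^4}}{M+1}\Big)^{k+1}\quad\text{if there is a $k$-clique},$$
$$Z'\le(M+1)^{k+1}2^Ie^{-\lambda\gamma/2}\quad\text{otherwise}.$$
Since $\ln M=8\ln\lambda$, the first bound exceeds ten times the second for large $c$. An algorithm as in (a) would thus decide $k$-clique in time $F(4k+6)N^{o(k)}$.

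(b) Let the model above have $n_0$ variables. Add $r-2$ groups, each of $n'\ge n_0$ variables with states $\{0,1\}$. Replace each edge table $\theta_{uv}$ by the tables
$$(n')^{2-r}\,\theta_{uv}(x_u,x_v)\,x_{w_1}\cdots x_{w_{r-2}},$$
one for each choice of a variable $w_l$ from every group. When all new variables equal one, this is the old model.

Give state $1$ of each new variable the vertex parameter $0$, and give state $0$ the parameter $-(2\|\theta\|_1+rn')$. Every other assignment to the new variables then contributes at most $e^{-rn'}Z$. The new partition function lies in $[Z,2Z]$, so a factor-two approximation still decides the instance.

The new model has $n\le(r-1)n'$ variables, and
$$K\le n^{r-2}(n')^{2-r}(4k+6)\le(r-1)^{r-2}(4k+6).$$
Taking $n'=n_0$ proves the first claim. Taking $n'$ to be a sufficiently large fixed power of $N$ gives $K\le n^\sigma$ for all $k\le N$. This is a polynomial reduction from Clique. ∎

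In particular, a constant bound on the unweighted norm of the interaction tables does not give tractability once cliques of size three are allowed.

**Conclusion.** A bounded Euclidean norm suffices for deterministic, fully polynomial inference in every pairwise model. Under ETH, the best exponent of the running time grows as $\Theta(\|\theta\|_2^2)$. The weight $K$ plays the same role at every fixed order. The polynomial exponents in our analysis are large and grow exponentially with $r$, and we have not tested the algorithms numerically. Our argument also does not reach models that have small operator norm but large Frobenius norm.
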